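\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CB}{\mathscr T_R^{CB}}
\newcommand{\UI}{\mathscr T_R^{UI}}
\newcommand{\MIB}{\mathscr T_R^{MIB}}
\newcommand{\CF}{\mathscr T_R^{CF}}
\newcommand{\JL}{\mathscr J}
\newcommand{\Dio}{\mathscr D}
\newcommand{\NF}{\mathscr N}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\Ind}{\operatorname{Ind}}

\title{Mixed-integer convex bilevel representability}
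\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what mixed-integer bilevel programs can model once nonlinear convex constraints are allowed. Fix any collection of closed convex semialgebraic sets, not all polyhedra, as the admissible constraints. We show that only two things can happen. If each set is the sum of a compact set and a rational polyhedral cone, then the representable sets are the finite unions of sums of a bounded semialgebraic set and a finitely generated monoid. Feasibility is then decidable, and further levels add nothing. In every other case, programs with a continuous follower already represent all projections of the mixed-integer points of semialgebraic sets. Feasibility is then undecidable, and $k\ge3$ levels represent exactly the $\Sigma^1_{k-2}$ sets. In both cases, integer variables in the lower level add no modeling power up to closures. This last statement rests on an exact normal form: beyond polynomial and integrality constraints, all that a convex integer follower can enforce is linear independence over the rationals.
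\end{abstract}

\section{Introduction}

We consider \emph{mixed-integer convex bilevel} programs
\begin{equation}\label{eq:program}
\begin{aligned}
\max_{x,y}\ \ & c^\top x+d^\top y\\
\text{s.t. }\ & (x,y)\in U,\\
& y\in\arg\max_y\{f^\top y:\ (x,y)\in V,\ y_i\in\Z\text{ for }i\in\mathcal I_F\},\\
& x_i\in\Z\text{ for }i\in\mathcal I_L .
\end{aligned}
\end{equation}
The \emph{leader} chooses $x$ and the \emph{follower} chooses $y$. The sets $U$ and $V$ are described by rational linear inequalities and by constraints $A(x,y)+b\in C$. Here $C$ is taken from a fixed collection $\C$ of closed convex sets, which we call the \emph{language}. Ellipsoidal, convex quadratic, second-order cone and semidefinite constraints each give a language. Algorithms for classes of such programs are under active development; see, for instance, \cite{GLLST}.

Representability is well understood when all constraints are linear and rational. Jeroslow and Lowe \cite{JL} showed that a mixed-integer linear program (MILP) represents a finite union of polytopes plus a finitely generated monoid. Basu, Ryan and Sankaranarayanan \cite{BRS} showed that linear bilevel programs represent, up to closures, the finite unions of such sets. They drew two further conclusions: these unions form an algebra up to closures, and integer variables in the lower level add nothing up to closures. The pure integer linear problem is also known to be $\Sigma_2^p$-complete \cite{SC}.

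Less is known for nonlinear constraints. With one level, Lubin, Vielma and Zadik \cite{LVZ} developed the theory of mixed-integer convex representability. Exact characterizations exist for ellipsoidal constraints \cite{DP} and for compact sets \cite{XWY}, and feasibility is decidable for all convex semialgebraic constraints \cite{KP}. With two levels and no integer variables, Bolte, Le, Pauwels and Vaiter \cite{BLPV} studied the value functions of polynomial bilevel programs. With two levels and integer variables, one warning is immediate. A follower who minimizes $y$ subject to $y\ge x^2$ gives the leader the equation $y=x^2$, and integer programming with quadratic equations is undecidable \cite{Jer}. This leaves two questions. For which convex constraints does the theory of \cite{BRS} survive? And what is representable when it does not?

We answer both for every semialgebraic language that contains a nonpolyhedral set. The first key result (Theorem~\ref{thm:dichotomy}) is a dichotomy. If every member of $\C$ is a compact set plus a rational polyhedral cone, then the Jeroslow--Lowe geometry persists, with bounded semialgebraic sets in place of polytopes. If one member fails this test, then convex bilevel programs over $\C$ can express every nonconvex mixed-integer polynomial program. There is no intermediate behavior, and the particular shapes of the constraints play no further role. For example, the disc gives a decidable class, as does a half-plane of slope $\sqrt2$ \cite{Hie}. The two together represent every computably enumerable set.

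The second key result (Theorem~\ref{thm:follower}) is a matching upper bound. An integer follower imposes infinitely many conditions on the leader, so there is no evident reason why feasibility should even be semidecidable. We show that, when the follower's problem is convex, these conditions reduce to finitely many requirements that certain real numbers be linearly independent over $\Q$. Such requirements can be met by algebraic numbers of bounded degree. Consequently the main conclusion of \cite{BRS}, that lower-level integrality adds nothing up to closures, holds on both sides of the dichotomy. The algebra property, through which it was proved in \cite{BRS}, holds on one side only. On the other side each new level increases the modeling power, and we identify the resulting classes (Theorem~\ref{thm:levels}).

Our dichotomy has an antecedent in model theory. Marker, Peterzil and Pillay \cite{MPP} and Peterzil \cite{Pet} showed that a nonlinear semialgebraic set, added to the ordered real vector space, defines multiplication either on bounded intervals only or on all of $\R$. The idea of computing with the slopes of a curve comes from that work. Hieronymi and Walsberg \cite{HW} treat far more general expansions of the real additive group. These results allow any number of quantifier alternations and arbitrary nonconvex formulas. A bilevel program has one universal quantifier, which ranges over a convex set. Our lower bounds must work within that restriction, and our upper bound depends on it.

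Section~\ref{s:defs} contains the definitions and Section~\ref{s:results} the statements of the results. Section~\ref{s:cont} treats continuous programs, Section~\ref{s:mixed} mixed-integer programs, and Section~\ref{s:levels} programs with more levels. Section~\ref{s:concl} concludes.

\subsection*{Some notation}

We write $\cl$, $\conv$, $\cone$ and $\rec$ for closure, convex hull, conic hull and recession cone. For a family $\mathscr T$ of sets, $\cl(\mathscr T)$ is the family of their closures. The fiber of $Z\subseteq\R^m\times\R^N$ over $q\in\R^m$ is $Z_q$. We abbreviate ``computably enumerable'' to c.e. The \emph{degree} of an algebraic point $w$ is $[\Q(w):\Q]$.

A set is \emph{semialgebraic over} a field $F\subseteq\R$ if it is a finite Boolean combination of polynomial inequalities with coefficients in $F$. \emph{When no field is named, $F=\Q$.} Allowing real algebraic coefficients gives the same sets. We use the following standard facts \cite{BCR,vdDM}.
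\begin{enumerate}
\item[(S1)] A set defined by a first-order formula from sets semialgebraic over $F$ is semialgebraic over $F$. For $F=\Q$ this is effective, and every nonempty semialgebraic set has an algebraic point.
\item[(S2)] A point can be chosen in each nonempty fiber of a semialgebraic set by a semialgebraic function. If $X$ is semialgebraic and not closed, there is a continuous semialgebraic $\gamma$ on $[0,1]$ with $\gamma(0)\notin X$ and $\gamma((0,1])\subseteq X$. A semialgebraic function of one variable is differentiable and monotone near $+\infty$.
\item[(S3)] A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities with real algebraic coefficients.
\item[(S4)] A subset of $\R^m\times\R^N$ that is semialgebraic over $F$ is a finite union of \emph{cells}, also semialgebraic over $F$. For each cell $Z$ there is a coordinate projection $\R^N\to\R^r$ that maps every nonempty fiber $Z_q$ bijectively onto a connected open set, with analytic inverse.
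\end{enumerate}
We also use the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem \cite{Mat}: every c.e.\ subset of $\Z^n$ is a projection of the set of integer zeros of an integer polynomial.

\section{Key definitions}\label{s:defs}

We first describe the formulations, and then the families of sets that will characterize them.

\begin{Def}[Languages]
A \emph{language} $\C$ is a collection of nonempty closed convex sets. A \emph{$\C$-set} is the solution set of finitely many weak rational linear inequalities and finitely many constraints $Aw+b\in C$, with $A,b$ rational and $C\in\C$. The language is \emph{curved} if its members are semialgebraic and at least one is not a polyhedron. It is \emph{tame} if each member is the Minkowski sum of a compact set and a rational polyhedral cone.
\end{Def}

Balls and bounded spectrahedra give tame languages. The epigraph of a parabola and the second-order cone in $\R^3$ do not.

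\begin{Def}[Bilevel representability]
A \emph{bilevel set over $\C$} is the feasible region of \eqref{eq:program}, where $U$ and $V$ are $\C$-sets and $f$ is rational. The images of these sets under rational linear maps form the family $\MIB(\C)$. Requiring $\mathcal I_F=\emptyset$ gives $\UI(\C)$, and requiring $\mathcal I_F=\mathcal I_L=\emptyset$ gives $\CB(\C)$.

The family $\CF$ is defined like $\MIB(\C)$, except that $U$ and $V$ are arbitrary semialgebraic sets such that every fiber $V_x$ is convex.
\end{Def}

Thus $\CF$ asks only that the follower's constraints be convex in the follower's own variables. It allows, for instance, a MILP follower whose constraint matrix is chosen by the leader. It contains $\MIB(\C)$ for every semialgebraic language $\C$.

\begin{Def}[Multilevel representability]
A \emph{$1$-level set} is the set of mixed-integer points of a $\C$-set, and all of its variables are \emph{top} variables. A \emph{$(k+1)$-level set}, with top variables $x$, is a set
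\[
\{(x,y)\in U:\ x_i\in\Z\text{ for }i\in\mathcal I,\ \ y\in\arg\max_y\{f^\top y:(x,y)\in V\}\},
\]
where $U$ is a $\C$-set, $f$ is rational, and $V$ is a $k$-level set whose top variables include $x$. The rational linear images of $k$-level sets form the family $\mathscr T_R^k(\C)$. In particular, $\mathscr T^2_R(\C)=\MIB(\C)$.
\end{Def}

\begin{Def}[The families $\JL$, $\Dio$ and $\NF$]
The family $\JL$ consists of the finite unions of sets $B+M$, where $B$ is bounded and semialgebraic and $M$ is the set of nonnegative integer combinations of finitely many rational vectors.

The family $\Dio$ of \emph{Diophantine sets} consists of the coordinate projections of sets $X\cap(\R^p\times\Z^q)$ with $X$ semialgebraic.

Let $\Ind_k$ be the set of points of $\R^k$ whose coordinates are linearly independent over $\Q$. The family $\NF$ consists of the finite unions of projections, onto some of the first $p$ coordinates, of sets
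\begin{equation}\label{eq:normal}
X\cap(\R^p\times\Z^q\times\Ind_{k_1}\times\dots\times\Ind_{k_r}),\qquad X\text{ semialgebraic}.
\end{equation}
\end{Def}

\begin{Def}[The analytical hierarchy]\label{def:sigma}
A subset of $\R^n$ is $\Sigma^1_1$ if it is the projection of a set $(\R^n\times(\R\setminus\Q))\setminus O$, where $O$ is the union of a c.e.\ family of open rational boxes. It is $\Sigma^1_{j+1}$ if it is the projection of the complement of a $\Sigma^1_j$ subset of $\R^{n+1}$.
\end{Def}

These are the usual effective (lightface) classes \cite{Mos}. They increase strictly with $j$, contain the arithmetical sets, and are closed under finite unions, finite intersections and rational linear images. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|}
\hline
Notation & Family\\ \hline
$\CB(\C)$ & bilevel-representable over $\C$, no integer variables\\ \hline
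$\UI(\C)$ & bilevel-representable over $\C$, integer variables in the upper level only\\ \hline
$\MIB(\C)$ & bilevel-representable over $\C$, integer variables in both levels\\ \hline
$\mathscr T^k_R(\C)$ & representable over $\C$ with $k$ mixed-integer levels\\ \hline
$\CF$ & representable with semialgebraic constraints and a convex follower\\ \hline
$\JL$ & finite unions of bounded semialgebraic sets plus monoids\\ \hline
$\Dio$ & projections of mixed-integer points of semialgebraic sets\\ \hline
$\NF$ & as $\Dio$, with constraints of linear independence over $\Q$\\ \hline
\end{tabular}
\caption{The families that appear in the results.}\label{tab}
\end{table}

\section{Main results}\label{s:results}

We begin with continuous variables. Any one curved constraint already produces every compact semialgebraic set.

\begin{theorem}\label{thm:cont}
Let $\C$ be curved. Then $\CB(\C)$ contains every compact semialgebraic set. If some member of $\C$ is not the sum of a compact set and a polyhedral cone, then $\CB(\C)$ is the family of all semialgebraic sets.
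\end{theorem}

With integer variables, the curved languages fall into two classes.

\begin{theorem}\label{thm:dichotomy}
Let $\C$ be curved.
\begin{enumerate}[(i)]
\item If $\C$ is tame, then $\MIB(\C)=\JL$.
\item If $\C$ is not tame, then $\UI(\C)=\Dio$. The closures of the sets in $\MIB(\C)$ are exactly the closures of c.e.\ sets of algebraic points of bounded degree. The subsets of $\Z^n$ in $\MIB(\C)$ are exactly the c.e.\ sets.
\end{enumerate}
In both cases,
\[
\cl\big(\MIB(\C)\big)\quad=\quad\cl\big(\UI(\C)\big).
\]
\end{theorem}

The upper bound in (ii) comes from an exact description of what a convex follower can do.

\begin{theorem}\label{thm:follower}
We have $\CF=\NF$. Moreover, every $S\subseteq\R^n$ in this family has the following properties.
\begin{enumerate}[(i)]
\item There is a c.e.\ set $S_0\in\Dio$ of algebraic points of bounded degree with $S\cap\Q^n\subseteq S_0\subseteq S\subseteq\cl(S_0)$.
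\item A rational linear function that attains its maximum on $S$ attains it at an algebraic point.
\item $S$ is arithmetical, and in particular Borel.
\end{enumerate}
\end{theorem}

The two classes of languages respond very differently to additional levels.

\begin{theorem}\label{thm:levels}
Let $\C$ be curved and $k\ge3$. If $\C$ is tame, then $\mathscr T_R^k(\C)=\JL$. Otherwise $\mathscr T_R^k(\C)=\Sigma^1_{k-2}$.
\end{theorem}

In particular, three-level mixed-integer second-order cone programs with rational data represent non-Borel sets. Whether all four-level representable sets are Lebesgue measurable is independent of ZFC, because this is so for the $\Sigma^1_2$ sets \cite{Jech}.

\begin{corollary}\label{cor:equiv}
For a finite curved language $\C$, the following are equivalent: (a) $\C$ is tame; (b) feasibility of \eqref{eq:program} over $\C$ is decidable; (c) $\MIB(\C)$ is closed under complements; (d) $\mathscr T^3_R(\C)=\mathscr T^2_R(\C)$.
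\end{corollary}

Finally, we record what happens with no restriction on the convex sets. It shows that Theorem~\ref{thm:follower} needs a hypothesis beyond convexity.

\begin{theorem}\label{thm:all}
If $\C$ consists of all nonempty closed convex sets, then $\CB(\C)=\MIB(\C)$ is the family of analytic (Suslin) sets.
\end{theorem}

\section{Representability of continuous convex bilevel sets}\label{s:cont}

This section proves Theorems~\ref{thm:cont} and~\ref{thm:all}. We first extract a strictly convex function from the language. Optimality conditions then let us add and multiply its slopes, which gives all compact sets. Extreme points take us from compact to unbounded sets.

\begin{lemma}\label{lem:closure}
For any language $\C$, each of $\CB(\C)$, $\UI(\C)$, $\MIB(\C)$ and $\CF$ contains the rational polyhedra. Each is closed under products, finite intersections, finite unions, and rational affine images and preimages.
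\end{lemma}
\begin{proof}
Polyhedra, images and preimages are obtained by adding leader variables and linear constraints to $U$. For a product, let the follower solve the two problems side by side and maximize the sum of the objectives. An intersection is the preimage of a product under the diagonal map.

For nonempty $S_1,S_2$, we have $x\in S_1\cup S_2$ if and only if there are $x^i\in S_i$ and numbers $s_i\ge\|x-x^i\|_\infty$ with $\min\{s_1,s_2\}=0$. The minimum is the response of a follower who maximizes $y$ subject to $y\le s_1$ and $y\le s_2$.
\end{proof}

Each family is therefore closed under descriptions built from ``and'', ``or'' and ``there exists''. We use this without comment. Until the proof of Theorem~\ref{thm:all}, $\C$ is a curved language.

\begin{lemma}\label{lem:curve}
There is a semialgebraic analytic function $g$ on $[-2,2]$ with $g''>0$, $g'(-1)\le-1$ and $g'(1)\ge1$, whose epigraph is a projection of a $\C$-set.
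\end{lemma}
\begin{proof}
Take a nonpolyhedral member of $\C$, of dimension $d$, and project it onto $d$ coordinates, injectively on its affine hull. The image $C\subseteq\R^d$ is closed, full-dimensional and nonpolyhedral. Decompose its boundary into cells by (S4). The boundary has local dimension $d-1$ everywhere, so the cells of dimension $d-1$ are dense in it. If each of them lay in a hyperplane, $C$ would be a convex union of finitely many closed regions of a hyperplane arrangement, and hence a polyhedron.

So the boundary contains the graph of a nonaffine analytic function $h$ over a connected open subset of a coordinate hyperplane. For $u$ in this open set the vertical line through $u$ meets the interior of $C$, so $h(u)$ is an endpoint of $C_u$. Restrict to a small ball on which the Hessian of $h$ is nonzero. After a reflection, $h(u)=\min C_u$ there. Then $h$ is convex, so it has positive second derivative at some rational point $u_0$ in some coordinate direction $e$. Put
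\[
g(t)=M\big(h(u_0+\varepsilon te)-rt\big).
\]
Here $\varepsilon>0$ is a small rational, $r$ is a rational strictly between the derivatives of $t\mapsto h(u_0+\varepsilon te)$ at $-1$ and $1$, and $M$ is a large integer.
\end{proof}

We use a point $t\in[-1,1]$ as a name for the slope $g'(t)$, and apply $g'$ to vectors coordinatewise.

\begin{lemma}\label{lem:slopes}
The following sets belong to $\CB(\C)$:
\begin{enumerate}[(i)]
\item for a $\C$-set $K\subseteq\R^n$ and $c\in\Q^n$, the set of $(x,t)\in K\times[-1,1]^n$ such that $x$ minimizes the linear function with gradient $g'(t)+c$ over $K$;
\item the set of $t\in[-1,1]^3$ with $g'(t_1)\ge0$ and $g'(t_3)=g'(t_1)g'(t_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A follower who minimizes over the epigraph produces the graph of $g$, so the leader may hold variables $s_i=g(t_i)$. For $|h|\le1$ put $\delta_i(h)=g(t_i+h)-s_i$. The inequality $z\ge\delta_i(h)$ defines a projection of a $\C$-set in $(t_i,s_i,h,z)$, so the follower may use it. The function $\delta_i$ is convex, with $\delta_i(0)=0$ and $\delta_i'(0)=a_i:=g'(t_i)$.

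For (i), the follower minimizes $\sum_i\delta_i(h_i)+c^\top h$ subject to $x+h\in K$ and $\|h\|_\infty\le1$, and the leader requires $h=0$. By the first-order condition, $h=0$ is optimal exactly when $x$ minimizes $a+c$ over $K$.

For (ii), the follower minimizes $\delta_1(p)+\delta_3(-h)$ subject to $p\ge\delta_2(h)$ and $|p|,|h|\le1$, and the leader requires $p=h=0$. The tangent cone of the feasible set at the origin is the half-plane $p\ge a_2h$. The origin is optimal exactly when $a_1p-a_3h\ge0$ on this half-plane, that is, when $a_1\ge0$ and $a_3=a_1a_2$.
\end{proof}

\begin{lemma}\label{lem:compact}
The family $\CB(\C)$ contains every compact semialgebraic set. For every $\C$-set $K\subseteq\R^n$, it also contains
\[
N(K)=\{(x,a)\in K\times[-1,1]^n:\ a^\top x\le a^\top x'\text{ for all }x'\in K\}.
\]
\end{lemma}
\begin{proof}
Let $J=g'([-1,1])\supseteq[-1,1]$. Let $\mathscr F$ be the family of subsets of powers of $J$ whose preimages under $g'$ are in $\CB(\C)$. It is closed under ``and'', ``or'' and ``there exists''. Lemma~\ref{lem:slopes}(i), with $x=0$ and $K$ a rational line through $0$, shows that $\mathscr F$ contains the solution set in $J^n$ of each rational linear equation. By part (ii), it contains the relation ``$a_1\ge0$ and $a_3=a_1a_2$''. Hence it contains $[0,1]$ and the graph of multiplication on $[0,1]^2$.

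Let $P$ be a rational polynomial. On $[0,1]^n$, we can express $P\ge0$ using one variable in $[0,1]$ for each monomial and the linear equation $P=Ms$, where $s\in[0,1]$ and $M$ is large. An algebraic coefficient can be treated as a further variable: after an integer shift it lies in $[0,1]$, where weak rational polynomial inequalities single it out. By (S3), $\mathscr F$ contains every compact semialgebraic subset of $[0,1]^n$.

Now let $X$ be compact and semialgebraic. After a rational scaling and translation, $X\subseteq I^n$, where $I$ is the interval $(g')^{-1}([0,1])$. Since $g'$ is itself semialgebraic, $g'(X)$ is a compact semialgebraic subset of $[0,1]^n$. So $g'(X)\in\mathscr F$, which says that $X\in\CB(\C)$.

In particular, the graph of $g'$ is in $\CB(\C)$. Together with Lemma~\ref{lem:slopes}(i), this gives $N(K)$.
\end{proof}

Let $\theta(t)=t/(1+|t|)$. This is a semialgebraic homeomorphism from $\R$ to $(-1,1)$, which we also apply coordinatewise.

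\begin{lemma}\label{lem:upgrade}
Let $\mathscr T$ be one of $\CB(\C)$, $\UI(\C)$ and $\MIB(\C)$.
\begin{enumerate}[(i)]
\item If $\mathscr T$ contains a semialgebraic set that is not closed, then it contains all bounded semialgebraic sets.
\item If $\mathscr T$ contains $\{(t,1/t):t\ge t_0\}$ for some integer $t_0\ge1$, then it contains all semialgebraic sets.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The curve $\gamma$ of (S2) has a compact graph, so $(0,1]\in\mathscr T$. On a cube, a strict polynomial inequality $P>0$ says that $P/M\in(0,1]$ for a large $M$. Weak inequalities are covered by Lemma~\ref{lem:compact}.

(ii) Projecting gives $(0,1/t_0]$, so (i) applies. Adding a compact arc, we may take $t_0=1$. Since $\theta(t)=\pm(1-1/(1+|t|))$ according to the sign of $t$, the graph of $\theta$ is in $\mathscr T$. Every semialgebraic set is the preimage under $\theta$ of a bounded one.
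\end{proof}

\begin{lemma}\label{lem:extreme}
If the set $E$ of extreme points of some $\C$-set $K$ is unbounded, then $\CB(\C)$ contains all semialgebraic sets.
\end{lemma}
\begin{proof}
A point $x$ is in $E$ exactly when, for every $i$, the vector $h=0$ maximizes $h_i$ subject to $x+h\in K$ and $x-h\in K$. So $E$ and $E-E$ are in $\CB(\C)$.

The exposed points of $K$ are dense in $E$ \cite[Theorem 18.6]{Roc}. By (S2), there are semialgebraic functions $x(t)$ and $a(t)\in[-1,1]^n$, defined for $t\ge t_0$, such that $x(t)$ is the unique minimizer of $a(t)$ over $K$ and $\|x(t)\|_\infty=t$. Then $x(t)/t$ converges to a nonzero vector $v\in\rec(K)$. Each coordinate of $x'(t)$ has a limit in $[-\infty,\infty]$, so $x'(t)\to v$ by l'H\^opital's rule. Hence $x(t+1)-x(t)\to v$.

On the other hand, $v\notin E-E$. Indeed, for $x\in K$ the point $x+v$ is the midpoint of $x$ and $x+2v\in K$. So $E-E$ is not closed.

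By Lemma~\ref{lem:upgrade}(i), the bounded set $\{(1/t,a(t)):t\ge t_0\}$ is in $\CB(\C)$. Combining it with $N(K)$ gives $\{(1/t,x(t)):t\ge t_0\}$. The graph of $\|\cdot\|_\infty$ is a finite union of rational polyhedra, so we obtain $\{(t,1/t):t\ge t_0\}$. Now apply Lemma~\ref{lem:upgrade}(ii).
\end{proof}

\begin{lemma}\label{lem:geometry}
Suppose that every $\C$-set has a bounded set of extreme points. Then every member of $\C$ is the sum of a compact set and a polyhedral cone. If moreover $\C$ is not tame, then $\CB(\C)$ contains the line $\{(t,\alpha t):t\in\R\}$ for some irrational algebraic $\alpha$.
\end{lemma}
\begin{proof}
Let $K$ be a nonempty intersection of $C\in\C$ with a closed orthant, and let $\ell$ be the linear function that equals $\|\cdot\|_1$ on this orthant. Let $E$ be the set of extreme points of $K$. Let $D$ be the set of directions $b$, normalized by $\ell(b)=1$, of the half-lines that are faces of $K$. Both sets are semialgebraic, and $K=\conv(E)+\cone(D)$ \cite[Theorem 18.5]{Roc}.

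Suppose that $D$ is infinite. Then some coordinate $b_i$ takes all values in an open interval. Choose a rational $r$ in it and put $\lambda(x)=x_i-r\ell(x)$, so that $\lambda$ takes arbitrarily small positive values on $D$. Let $M\ge1+\sup_E\lambda$ be rational. A face $e+\R_+b$ with $\lambda(b)>0$ meets $\{\lambda=M\}$ in a single point $e+sb$, and $s\ge1/\lambda(b)$. These points are extreme in the $\C$-set $K\cap\{\lambda=M\}$ and form an unbounded set, a contradiction.

So $D$ is finite and $K=\cl\conv(E)+\cone(D)$. Taking all orthants together, $C$ is the union of the compact parts plus the sum of the cones.

If $\C$ is not tame, then one of the cones $\cone(D)$ has an extreme ray $b\in D$ with an irrational coordinate $b_j=\alpha$. It is algebraic because $D$ is finite and semialgebraic. Choose an algebraic $a\in[-1,1]^n$ that vanishes on $b$ and is positive on the rest of $D$. The minimizers of $a$ over $K$ form a set $K_0+\R_+b$ with $K_0$ compact and nonempty. By Lemma~\ref{lem:compact}, this set is in $\CB(\C)$. So is its image
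\[
T=K_1+\R_+(1,\alpha)
\]
under $x\mapsto(\ell(x),x_j)$. The function $(t,s)\mapsto s-\alpha t$ has a minimum $\sigma^-$ and a maximum $\sigma^+$ on $T$, and both are algebraic. The set $T'=T\cap(T+(0,\sigma^+-\sigma^-))$ lies in the line $s-\alpha t=\sigma^+$ and contains a half-line. Thus $T'-T'$ is the required line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
The first statement is Lemma~\ref{lem:compact}. Under the hypothesis of the second, Lemma~\ref{lem:geometry} shows that Lemma~\ref{lem:extreme} applies. Conversely, every set in $\CB(\C)$ is semialgebraic by (S1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The points $(x,y)$ at which the follower has a strictly better response form a projection of a $\sigma$-compact set. So a bilevel set is a $G_\delta$ set, and its linear images are analytic.

Conversely, every analytic set is a projection of a $G_\delta$ set $G\subseteq\R^N$ \cite{Mos}. Write $\R^N\setminus G=\bigcup_{j\ge1}Z_j$ with $Z_j$ compact. Let $h(x)=\max\{1/j:x\in Z_j\}$ outside $G$, and $h=0$ on $G$. Then $h$ is upper semicontinuous. Put
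\[
V=\cl\conv\{(u,\|u\|_2^2,h(u)):u\in\R^N\}.
\]
Fix $x$ and $\varepsilon>0$. For large $M$ we have $h(u)\le h(x)+\varepsilon+M\|u-x\|_2^2$ for all $u$. This inequality is affine in $(u,\|u\|_2^2,h(u))$, so it is valid on $V$. Therefore $\max\{y:(x,\|x\|_2^2,y)\in V\}=h(x)$. The graph of $\|\cdot\|_2^2$ is obtained by minimizing over its epigraph, and the leader's constraint $y=0$ then selects exactly $G$.
\end{proof}

\section{Representability of mixed-integer convex bilevel sets}\label{s:mixed}

We now prove Theorems~\ref{thm:dichotomy} and~\ref{thm:follower}. Section~\ref{ss:ui} gives the lower bound for languages that are not tame, and Section~\ref{ss:algebra} treats tame languages. Section~\ref{ss:follower} analyzes integer followers. Section~\ref{ss:general} puts the parts together.

\subsection{Integer variables in the upper level only}\label{ss:ui}

Section~\ref{s:cont} leaves the case in which the language fails to be tame only because of an irrational recession direction. When its slope is a quadratic irrational, we need two results from number theory.

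\begin{theorem}\label{thm:nt}
Let $\K$ be a quadratic number field with ring of integers $\mathcal O$.
\begin{enumerate}[(i)]
\item (Alp\"oge, Bhargava, Ho and Shnidman \cite{ABHS}.) There is an abelian variety $A$ over $\Q$ such that $A(\Q)$ and $A(\K)$ have the same positive rank.
\item (Denef \cite{Den75}.) The set $\Z$ is a projection of the set of solutions in $\mathcal O$ of a system of polynomial equations over $\mathcal O$.
\end{enumerate}
\end{theorem}

The use of a group of unchanged rank to recognize rational numbers goes back to Denef \cite{Den80}.

\begin{lemma}\label{lem:irrational}
Let $\C$ be curved, and suppose that $\CB(\C)$ contains the line $\{(t,\alpha t):t\in\R\}$ for an irrational algebraic $\alpha$. Then $\UI(\C)$ contains all semialgebraic sets.
\end{lemma}
\begin{proof}
In this proof, ``representable'' means belonging to $\UI(\C)$. Multiplication by any fixed element of $\Q(\alpha)$ is representable. It suffices to represent
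\[
G=\{(n,1/n):n\in\Z,\ n\ge1\}.
\]
Indeed, if $t=n+u$ with $u\in[0,1]$ and $\rho=1/n$, then $1/t=\rho/(1+u\rho)$. This function of $(u,\rho)\in[0,1]^2$ has a compact graph, so Lemma~\ref{lem:upgrade}(ii) will apply.

\medskip
\noindent\emph{Case 1: $1,\alpha,\alpha^2$ are linearly independent over $\Q$.}
Consider integers $n,n',m,m',p,q,r$ subject to
\[
u=n\alpha-m\in[0,1],\qquad u'=n'\alpha-m'\in[0,1],\qquad uu'=p\alpha^2+q\alpha+r .
\]
These conditions are representable by Lemma~\ref{lem:compact}. They can be met for all $n,n'$, and they force $p=nn'$. So multiplication of integers is representable.

Now let $n\ge1$ be an integer and $\rho\in[0,1]$. Then $\rho=1/n$ exactly when there are integers $p\ge1$ and $q$ such that $\gamma=p\alpha+q$ and $\gamma'=(np)\alpha+nq$ lie in $[-1,1]$ and satisfy $\rho\gamma'=\gamma$. This holds because $\gamma$ is never zero and can be made arbitrarily small. So $G$ is representable.

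\medskip
\noindent\emph{Case 2: $\K=\Q(\alpha)$ is quadratic.}
Write $\mathcal O=\Z+\omega\Z$, and let $\bar u$ be the conjugate of $u\in\K$. The set $\{(u,\bar u):u\in\mathcal O\}$ is representable, and hence so are
\[
\Lambda=\mathcal O\cap[-1,1],\qquad\Lambda^+=\{u\in\Lambda:\bar u\ge1\}.
\]
The set $\Lambda^+$ omits $0$ and contains arbitrarily small positive units $\eta$, with $\bar\eta=1/\eta$. Thus $(0,1]=\{r\le1:0\le u\le r\text{ for some }u\in\Lambda^+\}$ is representable. By Lemma~\ref{lem:upgrade}(i), so is every bounded semialgebraic set.

Let $\mathscr G$ be the family of sets $X$ such that $\theta(X)$ is representable. It contains all semialgebraic sets and is closed under ``and'', ``or'' and ``there exists''. A bounded set is in $\mathscr G$ exactly when it is representable, since $\theta$ has a compact graph over a compact interval. Multiplying numerators and denominators by a small unit $\eta$ shows that
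\[
\K=\{u'/u:u'\in\Lambda,\ u\in\Lambda^+\},\qquad
\K^+:=\{x\in\K:\bar x>0\}=\{u'/u:u,u'\in\Lambda^+\}.
\]
So $\K,\K^+\in\mathscr G$.

Next we find a set $Q\subseteq\Q$ in $\mathscr G$ whose closure contains a half-line $[c,\infty)$. Embed the variety $A$ of Theorem~\ref{thm:nt}(i) in a projective space over $\Q$. By the Mordell--Weil theorem, the index $m$ of $A(\Q)$ in $A(\K)$ is finite. So $\Gamma=mA(\K)$ is an infinite subgroup of $A(\Q)$. Its closure in the compact Lie group $A(\R)$ has positive dimension. It therefore contains an arc on which some ratio of two projective coordinates is defined and nonconstant. The values of this ratio on $\Gamma$ form a set of rationals whose closure contains an interval. This set is in $\mathscr G$, since $\K\in\mathscr G$ and multiplication by $m$ is a morphism over $\Q$. Take $Q$ to be its image under $r\mapsto1/(r-r_0)$, where $r_0$ is a rational inside the interval.

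Consider the following member of $\mathscr G$:
\[
\Omega=\{u\in\Lambda^+:\ u>0,\text{ and there is }r\in Q\text{ with }r-u\in\K^+\text{ and }ru<2\}.
\]
Since $r$ is rational, $r-u\in\K^+$ says that $\bar u<r$. Each $u\in\Omega$ therefore has norm $0<u\bar u<2$, so it is a unit. Conversely, $\Omega$ contains all sufficiently small $\eta$, because $Q$ meets $(1/\eta,2/\eta)$. It follows that
\[
\mathcal O=\{u'/u:u'\in\Lambda,\ u\in\Omega\}\in\mathscr G .
\]
By Theorem~\ref{thm:nt}(ii), $\Z\in\mathscr G$.

Finally, let $(n,m)$ range over the integer pairs with $n\ge1$ and $0\le n\omega-m\le1$. The set of points $(n\omega-m,1/n)$ is bounded and lies in $\mathscr G$, so it is representable. The set of points $(n,n\omega-m)$ is representable directly. Since $n\omega-m$ determines $n$, the two together give $G$.
\end{proof}

\begin{lemma}\label{lem:ui}
If $\C$ is curved and not tame, then $\UI(\C)=\Dio$.
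\end{lemma}
\begin{proof}
By Lemma~\ref{lem:extreme}, or else by Lemmata~\ref{lem:geometry} and~\ref{lem:irrational}, $\UI(\C)$ contains all semialgebraic sets. It contains $\Z$, so it contains $\Dio$. Conversely, by (S1), a bilevel set with a continuous follower is the set of mixed-integer points of a semialgebraic set.
\end{proof}

\subsection{The algebra $\JL$}\label{ss:algebra}

The next lemma is the semialgebraic counterpart of the algebra theorem of \cite{BRS}. We prove it by separating integer and fractional parts, as in \cite{BFL}. A subset of $\Z^n$ is a \emph{Presburger set} if it is first-order definable in $(\Z,+,<)$. These are exactly the finite unions of integer translates of finitely generated submonoids of $\Z^n$ \cite{GS}, and their emptiness is decidable.

\begin{lemma}\label{lem:algebra}
The family $\JL$ is closed under Boolean operations, products and coordinate projections. It contains $\Z$, the rational polyhedra, and all $\C$-sets of a tame curved language $\C$.
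\end{lemma}
\begin{proof}
Let $\JL'$ consist of the finite unions of sets $P+B$, with $P\subseteq\Z^n$ a Presburger set and $B\subseteq[0,1)^n$ semialgebraic. Under the bijection $\R^n\cong\Z^n\times[0,1)^n$, these are the finite unions of rectangles $P\times B$. So $\JL'$ is closed under Boolean operations, products, and coordinate permutations and projections.

The family $\JL'$ contains $\Z$ and all bounded semialgebraic sets. It contains the order relation, by comparing integer parts first. It contains the graph of addition, by distinguishing whether there is a carry. Hence it contains every set that is first-order definable from these. This includes all rational polyhedra and all members of $\JL$. The description of Presburger sets gives $\JL'\subseteq\JL$, so $\JL'=\JL$.

A member $C$ of a tame language equals $(C\cap[-M,M]^n)+\rec(C)$ for a large integer $M$. So it is in $\JL$, and then so is every $\C$-set.
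\end{proof}

\begin{lemma}\label{lem:tame}
Let $\C$ be curved and tame. Then $\mathscr T_R^k(\C)=\JL$ for all $k\ge2$, and $\cl(\JL)\subseteq\UI(\C)$. If $\C$ is finite, feasibility of $k$-level programs over $\C$ is decidable.
\end{lemma}
\begin{proof}
Every set in $\mathscr T_R^k(\C)$ is first-order definable from $\C$-sets and $\Z$, so it lies in $\JL$. The operations in the proof of Lemma~\ref{lem:algebra} are effective, which gives decidability.

Conversely, $(0,1]\in\MIB(\C)$: as in \cite[Example 1.1]{KQR}, the follower minimizes an integer $y\ge x$, and the leader requires $y=1$. By Lemma~\ref{lem:upgrade}(i), $\MIB(\C)$ contains every bounded semialgebraic set $B$. A finitely generated rational monoid $M$ is in $\UI(\C)$. So $\JL\subseteq\MIB(\C)\subseteq\mathscr T_R^k(\C)$. Finally, $M$ is closed, so $\cl(B+M)=\cl(B)+M$. This set is in $\UI(\C)$ by Lemma~\ref{lem:compact}.
\end{proof}

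\subsection{Analysis of a convex integer follower}\label{ss:follower}

A response is optimal when the convex set of better responses has no mixed-integer point. We therefore need a certificate that a convex set $K$ misses $\Z^n$, of the same format for all members of a semialgebraic family.

We use the recursion of Lenstra-type algorithms, in which irrational hyperplanes were already handled by Khachiyan and Porkolab \cite{KP}. By the flatness theorem \cite{KL}, there is an integer $W_n$ such that every convex body in $\R^n$ without integer points has width at most $W_n-1$ in some primitive integer direction. The same holds for every convex set $K$ with nonempty interior and no integer points. To see this, exhaust the interior of $K$ by convex bodies containing a fixed ball. Only finitely many directions can then occur, so one of them serves for $K$.

Note that $\NF$ contains the semialgebraic sets, $\Z$ and each $\Ind_k$, and is closed under ``and'', ``or'' and ``there exists''.

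\begin{lemma}\label{lem:hollow}
Let $K\subseteq\R^N\times\R^n$ be semialgebraic, with every fiber $K_w$ convex. Then
\[
\{w\in\R^N:K_w\cap\Z^n=\emptyset\}\in\NF .
\]
\end{lemma}
\begin{proof}
We use induction on $n$, for all $N$ at once. For $n=0$ the set is semialgebraic. Let $n\ge1$. For an $n\times n$ matrix $M$, put $K'=\{\zeta:M\zeta\in K_w\}$. For a number $t$, let $H$ be the slab $t\le\zeta_n\le t+W_n$. We claim that $K_w\cap\Z^n=\emptyset$ if and only if there are an integer matrix $M$ with $\det M=\pm1$ and an integer $t$ such that the following both hold.
\begin{enumerate}[(a)]
\item None of the slices $K'\cap\{\zeta_n=t+j\}$, for $j=0,\dots,W_n$, contains an integer point.
\item Either $K'\subseteq H$, or there are $k\le n+1$, $\lambda\in\Ind_k$, and affine functions $\ell_1,\dots,\ell_k$ with integer coefficients such that $\sum_j\lambda_j\ell_j$ vanishes on $K'$ and $\{\ell_1=0\}\subseteq H$.
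\end{enumerate}

Suppose (a) and (b) hold, and let $\zeta\in K'\cap\Z^n$. In the second alternative of (b), the numbers $\ell_j(\zeta)$ are integers, so independence makes them all zero. In either alternative $\zeta\in H$, which contradicts (a).

Conversely, suppose $K_w\cap\Z^n=\emptyset$. Then (a) holds for all such $M$ and $t$. If $K_w$ has nonempty interior, choose $M$ so that a flat direction becomes the last coordinate. This gives the first alternative of (b). Otherwise, some nonconstant affine function $\ell$ vanishes on $K_w$. Let $\lambda$ be a basis of the additive group generated by its $n+1$ coefficients. Then $\ell=\sum_j\lambda_j\ell_j$ for integer affine functions $\ell_j$, and we may assume that $\ell_1$ is nonconstant. Choose $M$ so that $\ell_1(M\zeta)$ depends only on $\zeta_n$. The functions $\ell_j(M\zeta)$ then satisfy the second alternative for a suitable $t$. This proves the claim.

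Each slice in (a) belongs to a semialgebraic family of convex subsets of $\R^{n-1}$ with parameters $(w,M,t)$, so the induction hypothesis applies to it. Apart from integrality and $\lambda\in\Ind_k$, all remaining conditions are semialgebraic by (S1).
\end{proof}

\begin{lemma}\label{lem:normal}
We have $\CF=\NF$.
\end{lemma}
\begin{proof}
For $w=(x,y)$, let $K_w$ be the projection of $\{y'\in V_x:f^\top y'>f^\top y\}$ onto the coordinates in $\mathcal I_F$. This is a semialgebraic family of convex sets. The point $w$ is feasible for \eqref{eq:program} exactly when it lies in $U\cap V$, meets the integrality constraints, and $K_w$ has no integer point. So $\CF\subseteq\NF$ by Lemma~\ref{lem:hollow}.

Conversely, $\CF$ contains $\Z$ and the semialgebraic sets. Also, $\lambda\in\Ind_k$ exactly when, for each $j$, the vector $z=0$ maximizes $z_j$ subject to $\lambda^\top z=0$ and $z\in\Z^k$. So $\Ind_k\in\CF$, and Lemma~\ref{lem:closure} gives $\NF\subseteq\CF$.
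\end{proof}

It remains to show that independence constraints do not affect closures. Write $w\approx w'$ if the same rational affine functions vanish at $w$ and at $w'$. This relation preserves rational coordinates, and it preserves the integrality and independence constraints in \eqref{eq:normal}.

\begin{lemma}\label{lem:dense}
Let $F\subseteq\R$ be a finitely generated field, and let $X\subseteq\R^N$ be semialgebraic over $F$. There is a number $\Delta$ with the following property. Every $w\in X$ lies in a set $Y\subseteq X$, semialgebraic over $F$, in which the points $w'\approx w$ with $[F(w'):F]\le\Delta$ are dense.
\end{lemma}
\begin{proof}
Let $q=(A,b)$ range over $\R^{N\times N}\times\R^N$, and decompose $\{(q,w):w\in X,\ Aw=b\}$ into cells by (S4). For a cell $Z$, let $\varphi_q$ be the analytic parametrization of $Z_q$ by a connected open subset of $\R^r$. Consider the conditions
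\[
\ell(\varphi_q(t))=0\qquad\text{and}\qquad s=\varphi_q(t)_i ,
\]
where $\ell$ is an affine function, and both include that $\varphi_q(t)$ is defined. By (S1), they are Boolean combinations of sign conditions on polynomials over $F$ in $q$, $t$, $s$ and the coefficients of $\ell$. Let $e\ge1$ bound the degrees of these polynomials, over all cells and all $i$.

Choose a real algebraic number $\xi$ of degree at least $(e+1)^N$ over $F$. One can take $\xi=2^{1/p}$ for large $p$, because $F$ is a finite extension of a purely transcendental extension of $\Q$. Put
\[
T=\big(\xi,\ \xi^{e+1},\ \dots,\ \xi^{(e+1)^{r-1}}\big)+\Q^r .
\]
At the displayed vector, distinct monomials of degree at most $e$ give distinct powers $\xi^j$ with $j<(e+1)^N$. Translation preserves degrees. Hence no nonzero polynomial over $F$ of degree at most $e$ vanishes at a point of $T$.

Given $w\in X$, choose a rational $q=(A,b)$ that describes the smallest rational affine subspace containing $w$. Let $Y=Z_q$ be a cell fiber containing $w$. The points $w'=\varphi_q(t)$ with $t\in T$ are dense in $Y$. We check that they have the two required properties.

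A rational affine function that vanishes at $w$ vanishes on the whole subspace, and so at $w'$. Now let $\ell$ be rational with $\ell(w)\ne0$, and suppose $\ell(w')=0$. Substitute $q$ and $\ell$ into the description of the first condition. Each resulting polynomial is either identically zero or nonzero at $t$, so its sign is constant near $t$. Thus $\ell\circ\varphi_q$ vanishes near $t$. By analyticity it vanishes identically, which contradicts $\ell(w)\ne0$. So $w'\approx w$.

Each coordinate of $w'$ is the only solution $s$ of the second condition. It is therefore a root of a nonzero polynomial over $F(\xi)$ of degree at most $e$. We can take $\Delta=[F(\xi):F]\,e^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:follower}]
The equality is Lemma~\ref{lem:normal}. For the rest, we may assume that $S$ is the projection of a single set $L\subseteq X$ of the form \eqref{eq:normal}.

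(i) Apply Lemma~\ref{lem:dense} with $F=\Q$, and let $S_0$ be the projection of the set of algebraic points of $L$ of degree at most $\Delta$. Then $S_0$ is dense in $S$. It contains $S\cap\Q^n$ because $\approx$ preserves rational coordinates. Membership of an algebraic point in $L$ is decidable, since independence is tested by linear algebra in a number field. So $S_0$ is c.e.

A point of bounded degree is specified by a bounded number of integers, namely a polynomial and a rational isolating interval for each coordinate. The relation between these integers and the point is semialgebraic. By the DPRM theorem, every c.e.\ set of algebraic points of bounded degree is therefore in $\Dio$.

(ii) Let $w\in L$ be optimal, and take $Y$ from Lemma~\ref{lem:dense} with $F=\Q$. Since $w\in Y\subseteq\cl(L)$, the optimal value is the maximum of the objective over $Y$. It is algebraic by (S1). So the optimal points of $S$ form a nonempty set in $\NF$, and (i) applies to it.

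(iii) For $x\in S$, apply Lemma~\ref{lem:dense} to the fiber $X_x$ with $F=\Q(x)$. It shows that $L_x$ has a point that is algebraic over $\Q(x)$. Each coordinate of this point is, for some $j$, the $j$th real root of a polynomial with coefficients in $\Q[x]$. So the point equals $\sigma(x)$ for some partial function $\sigma$ that is semialgebraic over $\Q$. Hence
\[
S=\bigcup_\sigma\{x:(x,\sigma(x))\in L\}.
\]
The functions $\sigma$ can be listed effectively, and membership in $L$ is expressed by semialgebraic conditions and quantifiers over integers. So $S$ is arithmetical.
\end{proof}

\subsection{General mixed-integer convex bilevel sets}\label{ss:general}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $\C$ is tame, both (i) and the equality of closures follow from Lemma~\ref{lem:tame}. Otherwise, Lemma~\ref{lem:ui} gives
\[
\Dio=\UI(\C)\subseteq\MIB(\C)\subseteq\CF .
\]
By Theorem~\ref{thm:follower}(i), each $S\in\MIB(\C)$ has the same closure as a c.e.\ set $S_0\in\Dio$ of algebraic points of bounded degree. If $S\subseteq\Z^n$, then $S=S_0$. Conversely, we saw in the proof of that theorem that every such c.e.\ set is in $\Dio$.
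\end{proof}

\begin{remark}
Closures cannot be omitted from the last statement of Theorem~\ref{thm:dichotomy}. The second-order cone constraints $\|(q,q)\|_2\le w$ and $\|(w,w)\|_2\le2q$ say that $w=\sqrt2q\ge0$. Let the follower maximize $s\in\{0,1\}$ subject to $|x-p-\sqrt2q_1+\sqrt2q_2|\le1-s$, with integers $p$ and $q_1,q_2\ge0$. The leader's constraints $0\le x\le1$ and $s=0$ give $[0,1]\setminus(\Z+\sqrt2\Z)$. By Baire's theorem this is not a countable union of closed sets, so it is not in $\Dio$.
\end{remark}

\section{Representability of multilevel sets}\label{s:levels}

An additional level takes a complement. For tame languages this gives nothing new. For the others, Theorem~\ref{thm:follower}(iii) determines where the hierarchy starts.

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
The tame case is Lemma~\ref{lem:tame}. Assume that $\C$ is not tame.

A $(k+1)$-level set consists of the mixed-integer points of $(U\cap V)\setminus B$, where
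\[
B=\{(x,y):\ \text{there is }y'\text{ with }(x,y')\in V\text{ and }f^\top y'>f^\top y\}.
\]
If $k=2$, then $V$ and $B$ are in $\NF$, so they are arithmetical. Hence $\mathscr T^3_R(\C)\subseteq\Sigma^1_1$. If $k\ge3$, then by induction $V$ and $B$ are $\Sigma^1_{k-2}$. Hence $\mathscr T^{k+1}_R(\C)\subseteq\Sigma^1_{k-1}$.

For the converse, suppose that $T\subseteq\R^n$ and that
\[
T'=(T\times\{1\})\cup(\R^n\times\{0\})\in\mathscr T^k_R(\C).
\]
After adding top variables and linear equations, $T'$ is the projection of a $k$-level set $V$ onto top variables $(x,s)$. Let a new leader choose $x$ and require $s=0$, while the next level maximizes $s$ over $V$. This represents $\R^n\setminus T$ with $k+1$ levels.

For $k=2$, the construction applies to every $T\in\Dio$. By the DPRM theorem, the set $(\R^n\times\Q)\cup O$ is in $\Dio$ for every $O$ as in Definition~\ref{def:sigma}. So $\Sigma^1_1\subseteq\mathscr T^3_R(\C)$. For $k\ge3$, the construction applies by induction to every $T\in\Sigma^1_{k-2}$. So $\Sigma^1_{k-1}\subseteq\mathscr T^{k+1}_R(\C)$.
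\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Lemmata~\ref{lem:algebra} and~\ref{lem:tame} show that (a) implies the other statements. Suppose that $\C$ is not tame, and let $H\subseteq\Z$ be c.e.\ and undecidable. By Theorem~\ref{thm:dichotomy}, $H$ is representable. Adding the equation $x=n$ to a fixed formulation of $H$ shows that (b) fails. The set $\Z\setminus H$ is $\Sigma^1_1$ and not c.e., so (c) and (d) fail as well.
\end{proof}

\section{Conclusion}\label{s:concl}

For nonpolyhedral convex semialgebraic constraints, the modeling power of mixed-integer bilevel programs is decided, up to closures, by one property: whether each constraint is a compact set plus a rational polyhedral cone. The Jeroslow--Lowe geometry, closure under complements, decidability and the collapse of higher levels all hold exactly when it does. The redundancy of lower-level integrality up to closures does not depend on this property.

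Three questions remain. For a language that is not tame, we have determined $\MIB(\C)$ up to closures and on integer points. The exact family lies between $\Dio$ and $\NF$, and we do not know it for the second-order cone. Next, the dichotomy does not cover languages made only of polyhedra with irrational slopes, although Theorem~\ref{thm:follower} applies when their data are algebraic; the corresponding first-order theories are studied in \cite{Hie,HNP}. Finally, Lemma~\ref{lem:dense} relies on degree bounds. It would be interesting to know whether lower-level integrality is still redundant up to closures for the exponential cone.

\end{document}
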